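# Exact Worst-Case Rates and Optimal Step-Size of ADMM for Convex Quadratic Programs under an Angle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating direction method of multipliers (ADMM) for convex quadratic programs (QPs) with linear equalities and a closed convex constraint set. We assume that the reduced Hessian has its spectrum in $[\mu,L]$, with $0<\mu<L$, and that multipliers exist and obey an error bound measured by an angle $\theta$. Every feasible polyhedral problem obeys this bound for some $\theta$. If $L\sin^2\theta\ge\mu$ or $\theta\ge\pi/4$, we compute the worst-case asymptotic convergence factor over this class exactly, for every step-size. Its unique minimizer is
$$\beta^*=\sqrt{\mu L+\mu(L-\mu)\cot^2\theta},$$
and the optimal factor is $\beta^*/(\beta^*+\mu)$. This result needs neither strict complementarity, nor unique multipliers, nor a polyhedral set. For polyhedral problems with a strictly complementary limit, we obtain the exact factor for all $\mu,L,\theta$ and all relaxation parameters in $[1,2)$. For model predictive control with convex constraints on the inputs only, the upper bounds hold from the first iteration.

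## I. Introduction

ADMM is widely used for the QPs of model predictive control (MPC), because an iteration costs only a linear solve and a projection. Its speed depends strongly on the step-size $\beta$, which is usually fixed offline.

Ghadimi et al. [3] found the optimal step-size for strictly convex QPs whose inequality matrix has full row rank. Bounds for smooth, strongly convex objectives under similar rank conditions were obtained in [4], [6], and those of [4] were shown to be tight in [5]. The recent analysis of per-constraint step-sizes in [13] also assumes full row rank.

Raghunathan and Di Cairano [1] avoid this assumption by alternating between an equality constrained QP and a projection. Their Theorem 4 prescribes $\beta=\sqrt{\mu L}$, where $\mu$ and $L$ are the extreme eigenvalues of the reduced Hessian. This choice minimizes the null space term of a one-step estimate. In [2] they note that [1] does not bound the rate away from one. There they prove Q-linear convergence for bound constraints under the linear independence constraint qualification (LICQ). The rate bound depends on a Friedrichs angle, but the prescribed step-size is unchanged.

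Under strict complementarity the iteration is eventually linear [7], [8]. Its rate is known exactly for two subspaces [9]. Demanet and Zhang [10] found the exact rate and the best parameter for $\ell^2$-regularized basis pursuit, where the Hessian is a multiple of the identity. Error bound arguments [11], [12] give linear convergence for degenerate problems, but not the exact factor as a function of $\beta$.

In this paper we determine that factor for the algorithm of [1], in the worst case over all problems with given $\mu$, $L$ and $\theta$.

- If $L\sin^2\theta\ge\mu$ or $\theta\ge\pi/4$, we find it for every $\beta$ and show that $\beta^*$ is its unique minimizer (Theorem 3). In this range $\sqrt{\mu L}$ is optimal only for $\theta=\pi/2$.
- For polyhedral problems with a strictly complementary limit, we find it with no restriction on $\mu,L,\theta$ (Theorem 1).
- For $L\ge\mu\cot^2\theta$, we show that $\beta^*$ is optimal on an explicit range of relaxation parameters. For $\theta\ge\pi/4$ we find the jointly optimal pair (Theorem 4).

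When $L\sin^2\theta<\mu$ and $\theta<\pi/4$, our bounds for the full class determine one minus the factor only up to a ratio of four.

The roots of the quadratic (5) below already appear in [10]. We prove that, under the stated conditions, they also govern Hessians that do not commute with the constraint projectors, and runs whose active set never settles. For the latter we use multipliers of Zames–Falb type [14], which were brought into the analysis of optimization methods in [15]. We combine them with a reference solution that changes at every iteration.

Sections II and III describe the problem class and the algorithm. Section IV proves the rate bounds, and Section V optimizes them. Section VI treats MPC, and Section VII concludes.

*Notation:* Norms are Euclidean. For a closed convex set $\mathcal Y$, $\mathbb P_{\mathcal Y}$ is the projection and $\mathcal N_{\mathcal Y}(w)$ is the outward normal cone at $w$. We write $s=\sin\theta$, $c=\cos\theta$, $\gamma=\cot^2\theta$ and $\kappa=L/\mu$.

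## II. QP Formulation

We consider
$$\min_{y\in\mathbb R^n}\ \tfrac12y^TQy+q^Ty\quad\text{s.t.}\quad Ay=b,\quad y\in\mathcal Y,\tag{1}$$
where $Q\succeq0$, $A$ has full row rank, and $\mathcal Y$ is closed and convex. Let $Z$ and $R$ be orthonormal bases of $\ker A$ and of $\mathcal R=\operatorname{range}A^T$.

**Assumption 1:** $\mu I\preceq Z^TQZ\preceq LI$, where $0<\mu<L$.

**Assumption 2:** Problem (1) has a solution $y^*$, and the multiplier set
$$\Lambda^*=\{\lambda\in\mathcal N_{\mathcal Y}(y^*):Z^T(Qy^*+q+\lambda)=0\}$$
is nonempty.

The solution is unique, and $Z^T\lambda^*$ is the same for all $\lambda^*\in\Lambda^*$. Our multipliers have the opposite sign to those of [1].

**Assumption 3:** There are $\theta\in(0,\pi/2]$ and a neighborhood $\mathcal O$ of $y^*$ such that
$$\sin\theta\,\operatorname{dist}(\lambda,\Lambda^*)\le\|Z^T(\lambda-\lambda^*)\|\qquad\forall\,w\in\mathcal O\cap\mathcal Y,\ \lambda\in\mathcal N_{\mathcal Y}(w).$$

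For polyhedral $\mathcal Y$, Assumption 2 follows from feasibility and Assumption 1. The next lemma, whose arguments are standard, shows that Assumption 3 is then no restriction either.

**Lemma 1:** Under Assumptions 1 and 2, Assumption 3 holds in each of the following cases.

(i) $\mathcal Y$ is polyhedral and $\theta$ is small enough.

(ii) $\mathcal Y$ is a box and $s=\min_I\sigma_{\min}(Z^TE_I)$. Here $E_I$ collects the coordinate vectors indexed by $I$, and $I$ ranges over the nonempty sets of indices active at $y^*$ for which $Z^TE_I$ has full column rank. If there is no such set, $s=1$.

(iii) All normals of $\mathcal Y$ lie in a subspace on which $\|Z^Td\|\ge s\|d\|$. In this case $\mathcal O=\mathbb R^n$.

*Proof:* Claim (iii) is immediate. For polyhedral $\mathcal Y$, the normal cones near $y^*$ are contained in $\mathcal N_{\mathcal Y}(y^*)$, so (i) is Hoffman's bound [16] for the linear system defining $\Lambda^*$.

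For (ii), take $\lambda\in\mathcal N_{\mathcal Y}(y^*)\setminus\Lambda^*$, let $\lambda^*$ be the nearest multiplier, and put $d=\lambda-\lambda^*$. Let $\mathcal K$ be the cone of vectors $(t_id_i)_i$ with all $t_i\ge0$. It contains no nonzero $g\in\mathcal R$, since otherwise $\lambda^*+\varepsilon g$ would be a nearer multiplier for small $\varepsilon>0$. Hence $\|Z^Tg\|/\|g\|$ has a positive minimum on $\mathcal K\setminus\{0\}$.

A minimizer with support $I$ is a local, and therefore global, minimizer of this quotient on $\operatorname{range}E_I$. The minimum thus equals $\sigma_{\min}(Z^TE_I)\ge s$. Since $d\in\mathcal K$, the claim follows. ∎

Under LICQ, the angle in (ii) is the Friedrichs angle used in [2].

## III. ADMM Algorithm

Fix $\beta>0$ and a relaxation parameter $\alpha\in[1,2)$, and put $\eta=\alpha-1$. From any $v^0$, the iteration is
$$\begin{aligned}w^k&=\mathbb P_{\mathcal Y}(v^k),\qquad \nu^k=v^k-w^k,\\ y^{k+1}&=\arg\min_{Ay=b}\ \tfrac12y^TQy+q^Ty+\tfrac\beta2\|y-w^k+\nu^k\|^2,\\ v^{k+1}&=v^k+\alpha(y^{k+1}-w^k).\end{aligned}\tag{2}$$
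For $\alpha=1$ this is the algorithm of [1], up to a shift of indices.

The map $v^k\mapsto v^{k+1}$ is a relaxed Douglas–Rachford operator. It is nonexpansive, its fixed point set is $\mathcal V^*=y^*+\Lambda^*/\beta$, and $v^k$ converges to some $v^\infty\in\mathcal V^*$ [17]. With $D_k=\operatorname{dist}(v^k,\mathcal V^*)$, nonexpansiveness gives $\|v^k-v^\infty\|\le2D_k$.

Let $M=Z(Z^TQZ/\beta+I)^{-1}Z^T$. This matrix vanishes on $\mathcal R$, and its other eigenvalues lie in $[m_L,m_\mu]$, where
$$m_L=\frac{\beta}{\beta+L},\qquad m_\mu=\frac{\beta}{\beta+\mu}.$$
For any $\nu^*\in\Lambda^*/\beta$, define $e^k=w^k-y^*$ and $d^k=\nu^k-\nu^*$. Then $y^{k+1}-y^*=M(e^k-d^k)$, so
$$e^{k+1}+d^{k+1}=(\alpha M-\eta I)e^k+(I-\alpha M)d^k.\tag{3}$$

### A. Measure of Performance

The *convergence factor* of a run is $\limsup_k\|v^k-v^\infty\|^{1/k}$. Given $\mu,L,\theta$, let $\rho_{\rm wc}(\alpha,\beta)$ be its supremum over all dimensions, all problems satisfying Assumptions 1–3, and all starting points.

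A run is *strictly complementary* if $\mathcal Y$ is polyhedral and $v^\infty-y^*$ lies in the relative interior of $\mathcal N_{\mathcal Y}(y^*)$. Let $\rho_{\rm sc}(\alpha,\beta)$ be the supremum over these runs only. We compare both quantities with
$$\bar\rho(\alpha,\beta)=\max\{|1-\alpha+\alpha z|:\ z\in\mathbb C,\ z(z-m_\mu)\chi_{m_\mu}(z)\chi_{m_L}(z)=0\},\tag{4}$$
where
$$\chi_m(z)=z^2-(1+m\cos2\theta)z+mc^2=m\big(c^2(1-z)+s^2z\big)-z(1-z).\tag{5}$$
With $z=1/(1+x)$ and $m=1/(1+h)$, we have
$$(1+h)(1+x)^2\chi_m(z)=c^2x^2-hx+s^2.\tag{6}$$

## IV. Convergence of the Algorithm

The analysis has three steps:

- we locate the spectrum of the linearized iteration and give an extremal example;
- we remove the range space component of the nonlinear iteration by an energy inequality;
- we control the null space component by a scalar inequality on a circle.

We begin with some properties of (4).

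**Lemma 2:** We have $\bar\rho<1$. Let $\bar\rho\le\rho<1$ and $r=(\rho+\eta)/\alpha$. Then $\eta\le\rho$, $m_\mu\le r$ and $\frac12<r<1$. Moreover, $\chi_{m_L}>0$ on $(r,\infty)$, and $\chi_m(r)\ge0$ for all $m\ge m_L$.

*Proof:* For $0<m<1$ we have $\chi_m(0)\ge0$ and $\chi_m(1)>0$, and the sum of the roots lies in $(0,2)$. So real roots lie in $[0,1)$. Nonreal roots satisfy $|2z-1|^2=4\chi_m(\frac12)=2m-1<1$. Hence $\bar\rho<1$.

The root $z=0$ in (4) gives $\eta\le\rho$, and every real root in (4) is at most $r$. If $m_\mu\le\frac12$, then $\chi_{m_L}(\frac12)<0$, so $r>\frac12$ in all cases. Finally, $\chi_m(r)$ increases with $m$. ∎

### A. Strictly Complementary Runs

**Theorem 1:** For all $0<\mu<L$, $\theta\in(0,\pi/2]$, $\alpha\in[1,2)$ and $\beta>0$,
$$\rho_{\rm sc}(\alpha,\beta)=\bar\rho(\alpha,\beta).$$
The supremum is attained by a bound constrained QP in $\mathbb R^6$ that does not depend on $\alpha$ or $\beta$.

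*Proof:* Consider a strictly complementary run. Let $P$ be the orthogonal projector onto $\mathcal S=\operatorname{span}\mathcal N_{\mathcal Y}(y^*)$. Near $v^\infty$ we have $\mathbb P_{\mathcal Y}(v)=y^*+(I-P)(v-v^\infty)$. So the error $v^k-v^\infty$ eventually evolves by the matrix $(1-\alpha)I+\alpha T$, where
$$T=M(I-P)+(I-M)P.$$
Since $2T-I=(2M-I)(I-2P)$, every eigenvalue $z$ of $T$ satisfies $|2z-1|\le1$.

Applying Assumption 3 to $\beta(v^\infty-y^*)+\varepsilon d$ with small $\varepsilon$ gives
$$\|R^Td\|\le c\|d\|\quad\text{for all }d\in\mathcal S\text{ orthogonal to }\mathcal S\cap\mathcal R.\tag{7}$$
This extends to complex $d$ by taking real and imaginary parts.

*Upper bound.* We may assume $c>0$, because Assumption 3 persists when $\theta$ decreases and $\bar\rho$ is continuous in $\theta$. Put $\zeta=\eta/\alpha\in[0,\frac12)$ and $r=(\bar\rho+\eta)/\alpha$, and let $\mathcal D$ be the disc $|z-\zeta|\le r-\zeta$. By Lemma 2, $\mathcal D$ contains $[0,r]$ and the disc $|2z-1|\le2r-1$. Since the error tends to zero, it suffices to show that all eigenvalues $z\ne1$ of $T$ lie in $\mathcal D$.

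Suppose one does not. Write its eigenvector as $e+d$ with $Pe=0$ and $Pd=d$. Then
$$(zI-M)e=-((z-1)I+M)d,$$
and $d\ne0$ because $z$ is not an eigenvalue of $M$. Every $g\in\mathcal S\cap\mathcal R$ satisfies $g^TT=g^T$, so $g^Td=0$ and (7) applies.

Let $d_m$ be the component of $d$ in the eigenspace of $M$ for the eigenvalue $m$. Then $\|d_0\|\le c\|d\|$, and the orthogonality of $d$ and $e$ gives
$$\sum_m\Gamma_m\|d_m\|^2=0,\qquad \Gamma_m=\frac{z-1+m}{z-m}.\tag{8}$$

If $z$ is real, then $\frac12<r<z<1$, and $\Gamma_m$ increases with $m$. The sum in (8) is therefore at least
$$(c^2\Gamma_0+s^2\Gamma_{m_L})\|d\|^2=\frac{\chi_{m_L}(z)}{z(z-m_L)}\|d\|^2>0,$$
a contradiction.

Now let $z$ be nonreal. Put $\pi_m=\|d_m\|^2/|z-m|^2$ and scale $d$ so that $\sum\pi_m=2$. We have
$$|z-m|^2\Gamma_m=|z|^2-\operatorname{Re}z+m(1-m)+i(1-2m)\operatorname{Im}z.$$
The imaginary part of (8) gives $\sum m\pi_m=1$. So the numbers $m\pi_m$ are probability weights on $[m_L,m_\mu]$. Let $t$ be their mean. The real part of (8) gives $2(|z|^2-\operatorname{Re}z)=t-1$, and hence
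$$\|d\|^2=|2z-1|^2=2t-1,\qquad |z-\zeta|^2=(1-2\zeta)|z|^2+\zeta(t-1)+\zeta^2.$$
Let $\psi$ be the affine function that agrees with $1/m$ at $m_L$ and $m_\mu$. By convexity of $1/m$ we have $\pi_0\ge2-\psi(t)$. Thus $\|d_0\|\le c\|d\|$ implies
$$|z|^2(2-\psi(t))\le c^2(2t-1).\tag{9}$$

Define a nonincreasing affine function $H$ and a concave function $\Phi$ by
$$(1-2\zeta)H(m)+\zeta(m-1)+\zeta^2=(r-\zeta)^2,\qquad \Phi(m)=H(m)(2-\psi(m))-c^2(2m-1).$$
Since $z\notin\mathcal D$, we have $|z|^2>H(t)$ and $t>t_r:=r^2+(1-r)^2>\frac12$. We show that $\Phi\ge0$ at both ends of the interval $[\max\{m_L,t_r\},m_\mu]$, which contains $t$.

The roots of $\chi_{m_\mu}$ lie in $\mathcal D$, so $\chi_{m_\mu}(\zeta)\le(r-\zeta)^2$. This says that $H(m_\mu)\ge c^2m_\mu$. Hence, for $m\in\{m_L,m_\mu\}$ with $m\ge\frac12$,
$$\Phi(m)=(2m-1)\big(H(m)/m-c^2\big)\ge0.$$

It remains to treat the endpoint $t_r$ when $t_r\ge m_L$. Put $E=c^2(1-r)+s^2r$. The inequality $(r-m)\chi_m(r)\ge0$ at $m_L$ and $m_\mu$ gives
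$$r^2\psi(m)\le r+\frac{(r-m)E}{1-r}\qquad\text{on }[m_L,m_\mu].$$
Using $H(t_r)=r^2$ and $r-t_r=(1-r)(2r-1)$, we obtain
$$\Phi(t_r)\ge(2r-1)\big(r-E-c^2(2r-1)\big)=0.$$

By concavity, $\Phi(t)\ge0$. Since $H(t)>0$ and $c^2(2t-1)>0$, it follows that $2-\psi(t)>0$. Then (9) gives $|z|^2\le H(t)$, a contradiction.

*Lower bound.* Consider
$$\begin{aligned}\min\ &\tfrac L2(y_1^2+y_2^2)+\tfrac\mu2(y_3^2+y_4^2+y_5^2+y_6^2)+y_2+y_4\\ \text{s.t. }&sy_1=cy_2,\quad sy_3=cy_4,\quad y_6=0,\quad y_2\ge0,\quad y_4\ge0.\end{aligned}\tag{10}$$
The solution is $0$. The unique multiplier is $(0,-1,0,-1,0,0)$, which lies in the relative interior of the normal cone. Lemma 1(iii) gives Assumption 3. The matrix $T$ is block diagonal, with blocks $m_\mu$, $0$ and
$$\begin{pmatrix}mc^2&-mcs\\ mcs&1-ms^2\end{pmatrix},\qquad m\in\{m_L,m_\mu\}.$$
These $2\times2$ blocks have characteristic polynomial $\chi_m$. A run started close to the fixed point stays where the iteration is affine. Starting in a dominant real invariant subspace gives the factor $\bar\rho$. ∎

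### B. General Runs

We now drop polyhedrality and strict complementarity. Choose $k_0$ such that $w^k\in\mathcal O$ for all $k\ge k_0$. Subscripts $Z$ and $R$ denote multiplication by $Z^T$ and $R^T$.

The vector $d_Z^k$ does not depend on $\nu^*$. With $\Delta_k=\min_{\nu^*}\|d_R^k\|$, Assumption 3 reads
$$\Delta_k^2\le\gamma\|d_Z^k\|^2,\qquad k\ge k_0.\tag{11}$$
Fix $\rho\in[\bar\rho,1)$ and a weight $B\ge0$. Put $B'=\rho(1+B)-\eta\ge0$ and $\epsilon=2+B-B'>0$, and require
$$(1-\rho^2)\epsilon\le2\alpha.\tag{12}$$
We drop the index $k$ and mark the index $k+1$ by a plus sign. Define
$$S=2\langle d^+,e^+\rangle+2\eta\langle d,e\rangle+\langle d^+-d,\,Be^+-B'e\rangle.$$

We first factor $S$. Let $\phi=(\rho+\eta)/\rho\in[1,2]$. By the intermediate value theorem there is $p\in[0,\rho)$ with
$$(1-p)(1+B)=1+p+p\ell,\qquad\text{where}\quad\ell=\frac{\phi(1+p)}{\rho-p}.\tag{13}$$
Put $K=2+B+\ell$ and $\tau=\gamma(1-\rho^2)/(\rho^2-p^2)$. From (13) we get $pK=B$ and $pB'=2\eta+B'-\rho^2\ell$. Comparing coefficients gives the bilinear identity
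$$S+\ell\big(\langle d^+,e^+\rangle-\rho^2\langle d,e\rangle\big)=\langle d^+-pd,\,Ke^+-B'e\rangle.\tag{14}$$

Below, $C$ denotes constants that depend only on the scalar parameters.

**Lemma 3:** Let Assumptions 1–3 and (12) hold, and put
$$f^k=d_Z^{k+1}-pd_Z^k,\qquad o^k=Ke_Z^{k+1}-B'e_Z^k+\tau(d_Z^{k+1}+pd_Z^k).$$
For $k\ge k_0$ there are numbers $W_k\in[0,CD_k^2]$ such that $W_{k+1}-\rho^2W_k\le\langle f^k,o^k\rangle$.

*Proof:* Let $\sigma_k=\langle\nu^k,e^k\rangle$. Fix $k$, and use the $\nu^*$ that attains $\Delta_k$ in both $d$ and $d^+$. The definition of the normal cone gives
$$0\le\sigma\le\langle d,e\rangle,\qquad\sigma^+\le\langle d^+,e^+\rangle,\qquad \langle d^+-d,e\rangle\le\sigma^+-\sigma\le\langle d^+-d,e^+\rangle.$$
Together with (12), these imply
$$S\ge\epsilon\sigma^+-(\epsilon-2\alpha)\sigma\ge\epsilon(\sigma^+-\rho^2\sigma).\tag{15}$$

Split $S=S_R+S_Z$ along the two subspaces. By (3), $d_R^++e_R^+=d_R-\eta e_R$, which yields
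$$\begin{aligned}S_R&=\|d_R\|^2-\|d_R^+\|^2-(1+B)\langle e_R^++\eta e_R,\ e_R^+-\rho e_R\rangle\\ &\le\Delta_k^2-\Delta_{k+1}^2-\tfrac{\phi}2(1+B)\big(\|e_R^+\|^2-\rho^2\|e_R\|^2\big).\end{aligned}\tag{16}$$
The inequality uses $\|d_R^+\|\ge\Delta_{k+1}$ and
$$e^++\eta e=\tfrac\phi2(e^++\rho e)+(1-\tfrac\phi2)(e^+-\rho e).$$

Define
$$W_k=\Delta_k^2+\tfrac\phi2(1+B)\|e_R^k\|^2+\epsilon\sigma_k+\ell\langle d_Z^k,e_Z^k\rangle+\tau\|d_Z^k\|^2,$$
which does not depend on $\nu^*$. From (11), (15) and (16),
$$W^+-\rho^2W\le S_Z+\ell\big(\langle d_Z^+,e_Z^+\rangle-\rho^2\langle d_Z,e_Z\rangle\big)+\tau\big(\|d_Z^+\|^2-p^2\|d_Z\|^2\big).$$
By (14), the right side equals $\langle f^k,o^k\rangle$.

Both $\mathbb P_{\mathcal Y}$ and $I-\mathbb P_{\mathcal Y}$ are nonexpansive, so $\|e\|\le D_k$ and $\|d\|\le D_k$. This gives $W_k\le CD_k^2$.

For the lower bound, $\langle d,e\rangle\ge0$ implies $\langle d_Z,e_Z\rangle\ge-\Delta_k\|e_R\|$. With (11), we obtain
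$$W_k\ge\frac{1-p^2}{\rho^2-p^2}\Delta_k^2-\ell\Delta_k\|e_R\|+\tfrac\phi2(1+B)\|e_R\|^2.$$
This quadratic form is nonnegative, because (13) gives
$$2\phi(1+B)\frac{1-p^2}{\rho^2-p^2}-\ell^2=\frac{\phi(2-\phi)(1+p)^2}{\rho^2-p^2}\ge0.\qquad∎$$

Only null space quantities remain, and these decouple along the eigenvectors of $Z^TMZ$. For $m\in[m_L,m_\mu]$, put $a=\alpha m-\eta$ and $a'=1-\alpha m$. For complex $u$, define
$$\begin{aligned}\Pi(u)&=2\rho^2+2\eta+(\bar u-1)(Bu-B'),\\ F(u,m)&=\operatorname{Re}\big[\Pi(u)(u-a')(\bar u-a)\big]-\gamma(1-\rho^2)|u-a|^2.\end{aligned}$$

**Lemma 4:** Let Assumptions 1–3 and (12) hold. Suppose that $F(u,m)\ge0$ whenever $|u|=\rho$ and $m\in[m_L,m_\mu]$. Then, for every $\hat\rho>\rho$,
$$\|v^k-v^\infty\|\le C\hat\rho^{\,k-k_0}D_{k_0},\qquad k\ge k_0.\tag{17}$$

*Proof:* Shift indices so that $k_0=0$. Along an eigenvector of $Z^TMZ$ with eigenvalue $m$, (3) gives the scalar system
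$$d^+=pd+f,\qquad e^+=ae+a'd-d^+.\tag{18}$$
By Lemma 2, $-\rho<a\le\rho$. So the $k$th power of its state matrix has norm at most $C(k+1)\rho^k$. The transfer function from $f$ to $o$ is $-G_m$, where
$$G_m(u)=\frac1{u-p}\Big[(Ku-B')\frac{u-a'}{u-a}-\tau(u+p)\Big].$$

For $m<m_\mu$, the function $G_m$ is analytic on $|u|\ge\rho$, including infinity. On $|u|=\rho$, identity (14) gives $\Pi(u)=(\bar u-p)(Ku-B')$, so
$$\operatorname{Re}G_m(u)=\frac{F(u,m)}{|u-a|^2|u-p|^2}\ge0.$$
By the minimum principle, $G_m(\infty)=K-\tau\ge0$. Equality would force $G_m\equiv0$ for all $m\in[m_L,m_\mu)$, which is impossible because $G_m$ depends on $m$. Harnack's inequality now gives
$$\operatorname{Re}G_m(u)\ge c_0:=(K-\tau)\frac{\hat\rho-\rho}{\hat\rho+\rho}>0\qquad\text{on }|u|=\hat\rho.$$
By continuity this also holds for $m=m_\mu$.

Fix $k_1$ and let $X^2=\sum_{k\le k_1}\hat\rho^{-2k}\|f^k\|^2$. Since $W_k\ge0$, Lemma 3 remains true with $\hat\rho$ in place of $\rho$ on the left side. Summation gives the first inequality in
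$$-\hat\rho^2W_0\le\sum_{k\le k_1}\hat\rho^{-2k}\langle f^k,o^k\rangle\le-c_0X^2+CD_0X.$$
For the second, split $o$ into the response to $f$ and the response to the initial state. By causality we may set $f^k=0$ for $k>k_1$, and Parseval's identity bounds the first contribution by $-c_0X^2$. The Cauchy–Schwarz inequality bounds the other by $CD_0X$.

Thus $X\le CD_0$, uniformly in $k_1$. By (18), $\|d_Z^k\|+\|e_Z^k\|\le C\hat\rho^kD_0$. Finally,
$$v^{k+1}=y^*+\nu^k-\eta e^k+\alpha M(e^k-d^k).$$
With (11), this gives $D_{k+1}\le\eta D_k+C\hat\rho^kD_0$. Since $\eta<\hat\rho$, (17) follows. ∎

It remains to choose $B$.

**Theorem 2:** Let Assumptions 1–3 hold and let $\bar\rho(\alpha,\beta)\le\rho<1$. Put $\delta=1-\rho$ and $g=\gamma\delta/(\rho+\eta)$. Suppose that one of the following holds:

(a) $\alpha=1$ and $g\le1-\delta/2$;

(b) $\alpha=1$ and $2\delta\le(1-\frac1{2\kappa})(1-m_\mu)$;

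(c) $g\le1$ and $2\rho g\le2-\alpha$.

Then (17) holds for every $\hat\rho>\rho$, with $C$ depending only on $\mu,L,\theta,\alpha,\beta,\rho,\hat\rho$. In particular, $\rho_{\rm wc}(\alpha,\beta)\le\rho$.

*Proof:* On $|u|=\rho$, write $u=\rho-\xi+iY$, where $0\le\xi\le2\rho$ and $Y^2=\xi(2\rho-\xi)$. Put
$$t=\rho-a,\qquad t'=\rho-a',\qquad j=a-a',\qquad\Pi_0=(1+\rho)(\rho+\eta).$$
Then $\gamma(1-\rho^2)=\Pi_0g$ and $|u-a|^2=t^2+2a\xi$. Also,
$$\begin{aligned}\Pi(u)&=\Pi_0+(\rho-\eta)(\xi+iY)+B\big((1+\rho)\xi-i\delta Y\big),\\ (u-a')(\bar u-a)&=tt'+(1-\eta)\xi-ijY.\end{aligned}$$
Therefore $F=F_0+F_1\xi+F_2\xi^2$, where
$$\begin{aligned}F_0&=\Pi_0\,t(t'-gt),\\ F_1&=\Pi_0(1-\eta-2ag)+(\rho-\eta)(tt'+2\rho j)+B\big((1+\rho)tt'-2\rho\delta j\big),\\ F_2&=(\rho-\eta)(1-\eta-j)+B\big((1+\rho)(1-\eta)+\delta j\big).\end{aligned}$$
With $r$ as in Lemma 2, we have $t=\alpha(r-m)\ge0$ and $t'-gt=\alpha\chi_m(r)/(s^2r)\ge0$. So $F_0\ge0$ and $t'\ge0$.

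If $\alpha=1$, then $j=2m-1$, $tt'=m(1-m)-\rho\delta$ and $F_2\ge0$. Moreover,
$$F_1=\rho\big[2m(1+\rho)(1-g)+tt'-\delta j\big]+B\big[(1+\rho)tt'-2\rho\delta j\big].\tag{19}$$

*Case (a).* Take $B=0$. Then $\epsilon\le2$, so (12) holds. Since $2m(1+\rho)(1-g)\ge m\delta\ge\delta j$, we get $F_1\ge0$.

*Case (b).* Take $B=\rho/\delta^2$. Then $(1-\rho^2)\epsilon=2-\rho^2\delta$, so (12) holds. Put $x=\delta/\rho$. We have $\mu/\beta=(1-m_\mu)/m_\mu\ge2x$. By (6), the inequality $\chi_{m_L}(\rho)\ge0$ then gives $2\kappa x^2\le s^2+c^2x^2$. Hence $g\delta\le\gamma x^2\le1/(2\kappa-1)$, and
$$1-m-2\delta\ge\frac{2\delta}{2\kappa-1}\ge2g\delta^2.$$
It follows that
$$\begin{aligned}tt'-\delta j&=m(1-m-2\delta)+\delta^2\ge0,\\ (1+\rho)tt'-2\rho\delta j&=m\big[(1+\rho)(1-m)-4\rho\delta\big]+\rho\delta^2\ge2m(1+\rho)g\delta^2.\end{aligned}$$
Substituting in (19) gives $F_1\ge2m\rho(1+\rho)>0$.

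*Case (c).* Take $B=0$, so that (12) holds. It suffices to show that $F_1\ge0$ and $F_1+2\rho F_2\ge0$. Since $a\le\rho$, we have $1-\eta-2ag\ge0$. Thus
$$F_1+2\rho F_2=\Pi_0(1-\eta-2ag)+(\rho-\eta)\big(tt'+2\rho(1-\eta)\big)\ge0,$$
and $F_1\ge0$ if $j\ge0$.

Let $j<0$. From $j=2a-(1-\eta)$ and $0\le g\le1$ we get $1-\eta-2ag\ge\min\{|j|,1-\eta\}$. Also $|j|=a'-a\le\rho+\eta$, so
$$2\rho(\rho-\eta)|j|\le\Pi_0\min\{|j|,1-\eta\}.$$
Again $F_1\ge0$.

In each case Lemma 4 applies. ∎

## V. Optimal Step-Size Selection

Define
$$\beta^*=\frac{\sqrt{\mu(L-\mu c^2)}}{s}=\sqrt{\mu L+\mu(L-\mu)\cot^2\theta},\qquad x^*=\frac\mu{\beta^*},\qquad r^*=\frac{\beta^*}{\beta^*+\mu}.\tag{20}$$
Note that $x^*<1$. The conditions $\kappa\ge\gamma$, $\gamma x^*\le1$ and $r^*\ge c^2$ are equivalent. The step-size $\beta^*$ balances two real eigenvalues of example (10), as the next lemma shows.

**Lemma 5:** For all $\alpha$ and $\beta$, we have $\bar\rho(\alpha,\beta)\ge1-\alpha(1-r^*)$, with strict inequality if $\beta\ne\beta^*$. If $\beta=\beta^*$ and $\kappa\ge\gamma$, all roots in (4) have modulus at most $r^*$.

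*Proof:* At $\beta^*$ we have $m_\mu=r^*$, and (6) gives $\chi_{m_L}(r^*)=0$. If $\beta>\beta^*$, then $m_\mu>r^*$. If $\beta<\beta^*$, then $\chi_{m_L}(r^*)<0$, so $\chi_{m_L}$ has a root in $(r^*,1)$. This proves the first claim.

For the second, let $m\in\{m_L,m_\mu\}$. The roots of $\chi_m$ have product $mc^2\le(r^*)^2$, which settles nonreal roots. Real roots are nonnegative, and since $\chi_m(r^*)\ge0$, the same bound places both in $[0,r^*]$. ∎

We can now state the main result, which concerns the unrelaxed algorithm of [1]. Put
$$z_L(\beta)=\left(1+\frac{2\beta s^2}{L+\sqrt{L^2-\beta^2\sin^22\theta}}\right)^{-1}$$
if $\beta\sin2\theta\le L$, and $z_L(\beta)=0$ otherwise.

**Theorem 3:** Let $\alpha=1$, $0<\mu<L$ and $\theta\in(0,\pi/2]$.

(i) For every $\beta>0$,
$$\rho_{\rm sc}(1,\beta)=\max\left\{\frac\beta{\beta+\mu},\ \cos\theta\sqrt{\frac\beta{\beta+\mu}},\ z_L(\beta)\right\}.\tag{21}$$
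The unique minimizer of (21) is the solution of $z_L=\max\{m_\mu,c\sqrt{m_\mu}\}$. If $\kappa\ge\cot^2\theta$, it equals $\beta^*$ and the minimum is $r^*$.

(ii) If $L\sin^2\theta\ge\mu$ or $\theta\ge\pi/4$, then $\rho_{\rm wc}(1,\beta)$ equals (21) for every $\beta>0$. Hence $\beta^*$ is the unique worst-case optimal step-size over all problems satisfying Assumptions 1–3, and the optimal factor is $\beta^*/(\beta^*+\mu)$.

(iii) For all parameter values,
$$\tfrac12\big(1-\tfrac1{2\kappa}\big)(1-\rho_{\rm sc})\le1-\rho_{\rm wc}\le1-\rho_{\rm sc}.$$

*Proof:* (i) Write $m=1/(1+h)$. By (6), the roots of $\chi_m$ are real exactly when $h\ge\sin2\theta$. The larger root is then
$$\left(1+\frac{2s^2}{h+\sqrt{h^2-\sin^22\theta}}\right)^{-1}.$$
It increases with $h$ and is at least $c\sqrt m$. Nonreal roots have modulus $c\sqrt m$. With Theorem 1, this gives (21).

The function $\max\{m_\mu,c\sqrt{m_\mu}\}$ increases strictly from $0$ as $\beta$ grows. On $\beta\sin2\theta\le L$, the function $z_L$ decreases continuously and strictly from $1$ to $c\sqrt{m_L}$, or to $0$ if $c=0$. So the two functions cross once, and the crossing is the unique minimizer. The last claim is Lemma 5.

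(ii) Either hypothesis implies $\kappa\ge\gamma$. Take $\rho=\bar\rho(1,\beta)$ and $x=\delta/\rho$. By Lemma 5, $x\le x^*$.

If $\kappa s^2\ge1$, then
$$x\le\frac{s}{\sqrt{\kappa-c^2}}\le\frac{s^2}{\sqrt{1-s^2c^2}}\le\frac{s^2}{1-s^2/2}=\frac1{\gamma+1/2}.$$
So $g+\delta/2\le(\gamma+\frac12)x\le1$, and Theorem 2(a) applies.

If $\theta\ge\pi/4$, then $g\le x<1$ and $2\rho g\le2\delta<1$, so Theorem 2(c) applies. In both cases $\rho_{\rm wc}\le\bar\rho=\rho_{\rm sc}\le\rho_{\rm wc}$.

(iii) Apply Theorem 2(b) with $\delta=\frac12(1-\frac1{2\kappa})(1-\bar\rho)$, using $\bar\rho\ge m_\mu$. ∎

The hypothesis $L\sin^2\theta\ge\mu$ reads $\kappa\ge\cot^2\theta+1$, and it is nearly necessary for the optimal factor to be $r^*$. Indeed, if $\kappa<\cot^2\theta$, then $\bar\rho(1,\beta^*)\ge c\sqrt{r^*}>r^*$, so by Lemma 5 no step-size attains $r^*$. Note also that $r^*\to1$ as $\theta\to0$, so no factor below one can be guaranteed from $\mu$ and $L$ alone.

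The same step-size remains optimal under over-relaxation, within the following range.

**Theorem 4:** Let $\kappa\ge\cot^2\theta$ and $\alpha\in[1,2)$, and put $\rho_\alpha=1-\alpha\mu/(\beta^*+\mu)$. If
$$2-\alpha\ge2\rho_\alpha x^*\max\{1,\cot^2\theta\},\tag{22}$$
then $\beta^*$ is the unique minimizer of $\rho_{\rm wc}(\alpha,\cdot)$, and the minimum is $\rho_\alpha$. If $\theta\ge\pi/4$, the unique minimizer of $\rho_{\rm wc}$ on $[1,2)\times(0,\infty)$ is $(\alpha^*,\beta^*)$, where
$$\alpha^*=\frac{2(\beta^*+\mu)}{\beta^*+2\mu},\qquad\rho_{\rm wc}(\alpha^*,\beta^*)=\frac{\beta^*}{\beta^*+2\mu}.$$

*Proof:* Let $\beta=\beta^*$ and $\rho=\rho_\alpha$. Then $\rho+\eta=\alpha r^*$ and $\delta=x^*(\rho+\eta)$. Subtracting the latter identity from $1-\eta\ge2\rho x^*$ gives $(1-x^*)(\rho-\eta)\ge0$, so $\eta\le\rho$. By Lemma 5, every real root in (4) therefore contributes at most $\rho$.

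A nonreal root $z$ of $\chi_m$, with $m\le r^*$, satisfies
$$|1-\alpha+\alpha z|^2=\alpha m(c^2+\eta s^2)-\eta\le\rho-(\rho+\eta)(2-\alpha)s^2\le\rho^2.$$
The last step uses (22) and $2\max\{s^2,c^2\}\ge1$. Thus $\bar\rho(\alpha,\beta^*)=\rho$.

Since $g=\gamma x^*\le1$, Theorem 2(c) gives $\rho_{\rm wc}(\alpha,\beta^*)\le\rho$. Theorem 1 and Lemma 5 complete the first claim.

For the second claim, note that $\rho_{\rm wc}\ge\max\{\alpha-1,\rho_\alpha\}$. The right side is minimized only at $\alpha^*$, where (22) holds with equality if $\gamma\le1$. ∎

## VI. Model Predictive Control

Consider linear MPC with the states retained as variables, as in [1]. The vector $y=(\mathbf x,\mathbf u)$ stacks the predicted states and inputs, and $Ay=b$ encodes the dynamics. The current state enters only through $b$. Let $J$ map an input sequence to the state sequence it produces from rest, so that $\ker A=\{(J\mathbf u,\mathbf u)\}$.

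**Corollary 1:** Let Assumption 1 hold. Suppose that the states are unconstrained and that $\mathbf u$ is restricted to a nonempty closed convex set. Suppose also that $L\ge\mu(1+\|J\|^2)$ or $\|J\|\le1$. Run (2) with $\alpha=1$ and
$$\beta=\sqrt{\mu L+\mu(L-\mu)\|J\|^2}.$$
Then for every $\hat\rho>\beta/(\beta+\mu)$ there is a constant $C$ such that
$$\|v^k-v^\infty\|\le C\hat\rho^k\|v^0-v^\infty\|\qquad\text{for all }k\ge0\text{ and all }v^0.$$
The constant depends only on $\mu$, $L$, $\|J\|$ and $\hat\rho$.

*Proof:* Eliminating the states leaves a strongly convex problem in $\mathbf u$. The negative gradient at its minimizer supplies a multiplier, so Assumption 2 holds. Every normal of $\mathcal Y$ has the form $(0,\lambda)$, and
$$\|Z^T(0,\lambda)\|^2=\lambda^T(I+J^TJ)^{-1}\lambda\ge\frac{\|\lambda\|^2}{1+\|J\|^2}.$$
By Lemma 1(iii), Assumption 3 holds with $\cot\theta=\|J\|$ and $\mathcal O=\mathbb R^n$. The proof of Theorem 3(ii) gives (17) with $k_0=0$. ∎

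With bounds on both states and inputs, Lemma 1(ii) applies. Minimizing there over all admissible sets of bounded indices, active or not, gives an angle valid for every feasible initial state, although this minimization may be expensive. Estimate (17) then holds from an index $k_0$ that we do not bound.

To compare the two step-size rules, fix $\theta$ and let $\kappa\to\infty$. By Theorem 3,
$$1-\rho_{\rm wc}(1,\sqrt{\mu L})\sim\frac{\sin^2\theta}{\sqrt\kappa},\qquad 1-\rho_{\rm wc}(1,\beta^*)\sim\frac{\sin\theta}{\sqrt\kappa}.$$
For example, take $\mu=1$, $L=400$ and $\sin\theta=0.1$. Formula (21) gives the factor $0.99950$ at $\sqrt{\mu L}=20$ and the factor $0.99502$ at $\beta^*\approx199.75$. In the worst case, the first choice needs about ten times as many iterations per digit of accuracy.

## VII. Conclusion

For QPs satisfying Assumptions 1–3 with $L\sin^2\theta\ge\mu$ or $\theta\ge\pi/4$, we have determined the exact worst-case convergence factor of ADMM and its optimal step-size (20). In this range, degenerate solutions and nonpolyhedral sets are no slower asymptotically than the six-variable example (10). The step-size is optimal for the class, and an individual problem may admit a better one.

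Outside this range, the factor is exact for strictly complementary runs. Whether other runs can be strictly slower there, within the limits of Theorem 3(iii), remains open.
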